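# Resilient Distributed Q-Learning: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article revisits the main theorem of Xie, Mou, and Sundaram on event-triggered distributed Q-learning with Byzantine agents. The theorem is false as stated: on an instance with one state and two actions, two of its conclusions contradict each other. We correct it and give a short, self-contained proof. On every sample path, the estimates of the reliable agents are asymptotically trapped between two ordinary Q-learning iterations, driven by the smallest and the largest reliable cost. Under standard noise conditions, all conclusions of the original theorem follow with corrected constants. These equal the published constants when one reliable agent always has the smallest cost and one always has the largest. The proof needs no consensus analysis and no graph robustness. Examples show that the bounding values are attained and that some noise condition is necessary.**

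***Index Terms*— Byzantine agents, comparison principle, event-triggered communication, Q-learning.**

## I. Introduction

In cooperative multiagent reinforcement learning, networked agents observe a common Markov decision process (MDP) and seek a policy minimizing the average of their private costs. The QD-learning algorithm [2] does this by adding a consensus term to each agent's Q-learning update. Since a single misbehaving agent can steer such an update, Xie, Mou, and Sundaram equipped it with the trimming rule of resilient consensus [4], first in [3] and then with event-triggered communication in [1].

Their main result [1, Theorem 1] bounds the asymptotic error of each reliable agent by the largest distance $c$ between the reliable agents' individually optimal Q-functions. Related work bounds the error of resilient policy evaluation by the variation of the rewards [5], and shows that exact evaluation is generally impossible [6]. Lee and Panagou [7] obtain exact convergence with a different algorithm, against the weaker model of attacks on edges.

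In this article, we look for a simple proof of [1, Theorem 1]. **No proof of the statement as printed exists, because it is false.** We instead prove a corrected statement for the same algorithm and the same adversary. We know of no earlier correction.

### A. Statement of Contributions

First, we show that no algorithm can satisfy all conclusions of [1, Theorem 1], and that each conclusion separately fails for the algorithm of [1].

Second, we prove a pathwise comparison with single-agent Q-learning, using only hypotheses of [1]. It yields the corrected theorem. Relative to [1], that theorem changes three constants, adds a noise assumption, and drops the robustness assumption on the network.

Third, we show that the new bounds are attained and that the noise assumption cannot simply be omitted.

### B. Comparison With Earlier Proofs

The arguments in [1] and [3] represent trimming by stochastic matrices on the reliable agents, following [8]. They show that these matrices are rooted, establish boundedness and consensus, and then estimate the disagreement relative to the step size. Our argument replaces these stages with one inequality for the largest reliable estimate, its mirror image for the smallest, and one deterministic lemma. The only external tools in the proof are the contraction mapping theorem and the convergence of $L^2$-bounded martingales.

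The ingredients have precedents. Tracking the extreme reliable values is the basic device of resilient consensus [4]. Lim and Lee [9] absorb the step size into the self-weight to bound distributed Q-learning iterates, and comparison systems for single-agent Q-learning appear in [10]. Lemma 2 is a form of the asynchronous contraction argument of [11]. Proposition 3 is the classical convergence theorem for Q-learning [11], [12], which we reprove. That proof evaluates the noise at the fixed point, as in [13] and [14], and removes it by a tail-sum perturbation familiar from stochastic approximation [15]. Our limiting bounds are interval value functions in the sense of [16].

### C. Organization of Article

Section II recalls the algorithm and the published claim, and Section III refutes the claim. Section IV proves the corrected theorem. Section V gives examples, and Section VI concludes.

*Notation:* Inequalities between vectors are componentwise. For a vector $D$, $\max D$ and $\min D$ are its extreme entries, and $\|D\|$ is its maximum norm. We abbreviate "almost surely" to a.s.

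## II. Problem Formulation

Consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition probabilities $p^a_{ss'}$, and discount factor $\gamma\in(0,1)$. We write $i=(s,a)$ for a state-action pair, $i_t=(s_t,a_t)$ for the pair sampled at time $t$, and $T_i(k)$ for the time of the $(k+1)$-st visit to $i$.

Agents $1,\dots,N$ communicate over a directed graph. They are divided into a reliable set $\mathcal R$ and a Byzantine set $\mathcal B$. A Byzantine agent may send arbitrary values, and different values to different neighbors. At time $t$, reliable agent $n$ observes $i_t$, $s_{t+1}$, and a private random cost $r_n(t)$. Let $\mathcal F_t$ be generated by the states and actions up to time $t$ and the costs before time $t$. The following are Assumptions 2–5 of [1].

*Assumption 1:* $\mathbb P(s_{t+1}=s'\mid\mathcal F_t)=p^{a_t}_{s_ts'}$, and $\mathbb E[r_n(t)\mid\mathcal F_t]=\rho_n(i_t)$ for a real-valued function $\rho_n$.

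*Assumption 2:* Every pair is visited infinitely often a.s.

*Assumption 3:* Every reliable agent has at most $F$ Byzantine in-neighbors.

*Assumption 4:* The graph is $(2F+1)$-robust. That is, of any two disjoint nonempty sets of agents, at least one contains an agent with $2F+1$ or more in-neighbors outside that set.

For a cost function $\rho$, let $Q[\rho]$ be the unique solution of

$$Q_{s,a}=\rho(s,a)+\gamma\sum_{s'}p^a_{ss'}\min_{a'}Q_{s',a'}.\tag{1}$$

The map $\rho\mapsto Q[\rho]$ is nondecreasing, concave, and $(1-\gamma)^{-1}$-Lipschitz, since each value iterate started from zero has these properties by induction. Put

$$Q^{n*}=Q[\rho_n],\qquad \bar\rho=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}\rho_n,\qquad Q^{\mathcal R*}=Q[\bar\rho],\qquad V^{\mathcal R*}_s=\min_aQ^{\mathcal R*}_{s,a}.$$

We also write $\mu_t(Q)=\min_aQ_{s_{t+1},a}$. This function satisfies

$$\mu_t(Q)-\mu_t(Q')\le\max(Q-Q').\tag{2}$$

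The algorithm [1, Algorithm 3] uses a weight $b$, step sizes $\zeta_k$, and thresholds $\psi(k)\ge0$. For some $\lambda\in(0,1/N]$, they satisfy

$$\lambda\le b\le\frac{1-\lambda}{N-1},\qquad 0<\zeta_k\le\lambda,\qquad\sum_k\zeta_k=\infty,\qquad\frac{\psi(k)}{\zeta_k}\to0.\tag{3}$$

In [1], the upper bound on $b$ is strict, $\zeta_k\to0$, and $\zeta_{k-1}/\zeta_k\to1$. Our counterexamples respect these further restrictions.

The initial estimates $Q^n(0)$ are arbitrary. At time $t=T_i(k)$, each reliable agent $n$ does the following.

1) It broadcasts $Q^n_i(t)$ if $k=0$, or if this value differs from its last broadcast for $i$ by at least $\psi(k)$. The value $\tilde Q^n_i$ now held by its out-neighbors therefore satisfies
$$|\tilde Q^n_i-Q^n_i(t)|\le\psi(k).\tag{4}$$

2) Among its in-neighbors' values strictly above $Q^n_i(t)$, it discards the $F$ largest, or all of them if there are fewer. It treats the values strictly below $Q^n_i(t)$ symmetrically. Let $J$ be the set of in-neighbors retained.

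3) It leaves the other coordinates unchanged and sets
$$Q^n_i(t+1)=(1-\zeta_k-b|J|)Q^n_i(t)+b\sum_{l\in J}\tilde Q^l_i+\zeta_k\big(r_n(t)+\gamma\mu_t(Q^n(t))\big).\tag{5}$$

By (3), the first coefficient in (5) is nonnegative. Let $V^n_s(t)=\min_aQ^n_{s,a}(t)$, and define

$$c=\max_{n,l\in\mathcal R}\|Q^{n*}-Q^{l*}\|,\qquad M=\max_{n\in\mathcal R}\max Q^{n*},\qquad m=\min_{n\in\mathcal R}\min Q^{n*}.\tag{6}$$

*Claim 1 ([1, Theorem 1]):* Under Assumptions 1–4, the following hold a.s. for all $n\in\mathcal R$ and all pairs $i$.

- (C1) $\limsup_t\|Q^n(t)-Q^{\mathcal R*}\|\le c$.
- (C2) $\limsup_t\|V^n(t)-V^{\mathcal R*}\|\le c$.
- (C3) $\limsup_tQ^n_i(t)\le M$.
- (C4) $\liminf_tQ^n_i(t)\ge m$.
- (C5) If $|Q^{\mathcal R*}_{s,a}-Q^{\mathcal R*}_{s,a'}|\ge2c$ for all $s$ and $a\ne a'$, then agent $n$ learns the optimal policy.

As in [1, Appendix D], learning the optimal policy means that, for all large $t$ and all $s$, every minimizer of $Q^n_{s,\cdot}(t)$ minimizes $Q^{\mathcal R*}_{s,\cdot}$.

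## III. Inconsistency of the Published Bounds

All our examples use $F=1$ and the complete graph $K_5$. This graph is 3-robust: one of any two disjoint sets has at most two agents, and each of those agents has at least three neighbors outside it.

*Proposition 1:* There is an instance satisfying Assumptions 1–4, with deterministic costs and transitions, on which no sequence of estimates satisfies both (C1) and (C3).

*Proof:* Take $\mathcal B=\{5\}$, $\gamma=0.9$, one state, and two actions sampled alternately. Agents 1 and 2 have cost vector $(0,1)$, and agents 3 and 4 have cost vector $(1,0)$. Each has a free action, so $Q^{n*}=\rho_n$ and $c=M=1$.

The average cost of either action is $1/2$, so $Q^{\mathcal R*}=(5,5)$. Thus (C1) requires $\liminf_tQ^n_i(t)\ge4$, whereas (C3) requires $\limsup_tQ^n_i(t)\le1$. □

*Remark 1:* The argument in [1, Appendix D] uses the inequality
$$\rho_l(i)-\rho_n(i)\le(1-\gamma)\max(Q^{l*}-Q^{n*}).$$
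For $l=3$, $n=1$, and the first action above, it reads $1\le0.1$. The same four cost vectors refute Propositions 1 and 4 of [1] and Theorem 1 of [3].

## IV. Corrected Guarantee for Resilient Event-Triggered QD-Learning

The constants (6) take extremes over the agents after solving the Bellman equation. The correction is to take the extremes first. Define

$$r_+(t)=\max_{n\in\mathcal R}r_n(t),\qquad r_-(t)=\min_{n\in\mathcal R}r_n(t),$$

$$U_i(t)=\max_{n\in\mathcal R}Q^n_i(t),\qquad L_i(t)=\min_{n\in\mathcal R}Q^n_i(t).$$

Let $\alpha_i(t)=\zeta_k$ if $t=T_i(k)$, and let $\alpha_i(t)=0$ if $i\ne i_t$. We work on sample paths that visit every pair infinitely often, so that $\sum_t\alpha_i(t)=\infty$ for all $i$.

### A. Comparison With Single-Agent Q-Learning

*Lemma 1:* Under Assumption 3, every value retained by a reliable agent at time $t=T_i(k)$ lies in $[L_i(t)-\psi(k),\,U_i(t)+\psi(k)]$.

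*Proof:* By (4), values above this interval come from Byzantine neighbors, so the agent holds at most $F$ of them. They exceed its own value and all the other values it holds, so it discards them. The lower end is symmetric. □

*Lemma 2:* Suppose that $\varepsilon(t)\to0$ and that real vectors $D(t)$ satisfy, for all $i$ and $t$,

$$D_i(t+1)\le(1-\alpha_i(t))D_i(t)+\alpha_i(t)\big(\gamma\max D(t)+\varepsilon(t)\big).\tag{7}$$

Then $\limsup_t\max D(t)\le0$.

*Proof:* Fix $\delta>0$ and put $G(t)=\max\{\delta,\max D(t)\}$. For large $t$,
$$\gamma\max D(t)+\varepsilon(t)\le\gamma G(t)+(1-\gamma)\delta\le G(t).$$
Hence $G(t)$ is eventually nonincreasing, with a limit $G\ge\delta$.

Take any $h>\gamma G+(1-\gamma)\delta$. For large $t$, (7) gives
$$D_i(t+1)-h\le(1-\alpha_i(t))(D_i(t)-h).$$
Since $\sum_t\alpha_i(t)=\infty$, we get $\limsup_tD_i(t)\le h$ for every $i$. As also $h>\delta$, it follows that $G\le h$. Therefore $G\le\gamma G+(1-\gamma)\delta$, that is, $G\le\delta$. Finally, let $\delta\downarrow0$. □

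For a cost sequence $r(t)$, single-agent Q-learning along the same trajectory is the iteration

$$X_i(t+1)=(1-\alpha_i(t))X_i(t)+\alpha_i(t)\big(r(t)+\gamma\mu_t(X(t))\big),\qquad X(0)=0.\tag{8}$$

Let $X^+$ and $X^-$ be the iterates for $r_+$ and $r_-$.

*Proposition 2:* Under Assumptions 2 and 3, whatever the Byzantine agents send,

$$\limsup_t\max\big(U(t)-X^+(t)\big)\le0,\qquad\limsup_t\max\big(X^-(t)-L(t)\big)\le0.$$

*Proof:* For $t=T_i(k)$, put $\eta(t)=\psi(k)/\zeta_k$. There are finitely many pairs, so $\eta(t)\to0$. The coefficients in (5) are nonnegative, $b|J|\le1$, and $\mu_t$ is nondecreasing. Lemma 1 therefore gives

$$U_i(t+1)\le(1-\alpha_i(t))U_i(t)+\alpha_i(t)\big(r_+(t)+\gamma\mu_t(U(t))+\eta(t)\big),\tag{9}$$

$$L_i(t+1)\ge(1-\alpha_i(t))L_i(t)+\alpha_i(t)\big(r_-(t)+\gamma\mu_t(L(t))-\eta(t)\big).\tag{10}$$

Both inequalities are trivial for $i\ne i_t$. By (8) and (2), the vectors $U-X^+$ and $X^--L$ each satisfy (7) with $\varepsilon=\eta$. Apply Lemma 2. □

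### B. Main Result

Neither the network nor the adversary appears in (8), so only a classical fact remains. Appendix A derives it from Lemma 2.

*Proposition 3:* Let Assumptions 1 and 2 hold, and let $\sum_k\zeta_k^2<\infty$. Suppose that $r(t)$ is $\mathcal F_{t+1}$-measurable, that $\mathbb E[r(t)\mid\mathcal F_t]=\rho(i_t)$, and that $\mathbb E[r(t)^2\mid\mathcal F_t]$ is bounded by a constant. Then $X(t)\to Q[\rho]$ a.s.

Accordingly, we add the following assumption to those of [1].

*Assumption 5:*

(a) $\sum_k\zeta_k^2<\infty$, and $\mathbb E[r_n(t)^2\mid\mathcal F_t]$ is bounded by a constant for all $n\in\mathcal R$.

(b) $\mathbb E[r_\pm(t)\mid\mathcal F_t]=\rho_\pm(i_t)$ for some functions $\rho_\pm$.

Part (b) is automatic in the usual model, where the conditional law of the cost vector depends only on $i_t$.

***Theorem 1:*** Let Assumptions 1–3 and 5 hold, and put $Q^\pm=Q[\rho_\pm]$. Then a.s., for all $n\in\mathcal R$ and all pairs $i$,

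$$Q^-_i\le\liminf_tQ^n_i(t)\le\limsup_tQ^n_i(t)\le Q^+_i.\tag{11}$$

Moreover, (C1)–(C5) hold with $c$, $M$, and $m$ replaced by

$$\hat c=\|Q^+-Q^-\|,\qquad\hat M=\max Q^+,\qquad\hat m=\min Q^-.\tag{12}$$

*Proof:* Since $r_\pm(t)^2\le\sum_{n\in\mathcal R}r_n(t)^2$, Proposition 3 gives $X^\pm(t)\to Q^\pm$. Proposition 2 then gives (11), and hence (C3) and (C4).

From $\rho_-\le\bar\rho\le\rho_+$ we obtain $Q^-\le Q^{\mathcal R*}\le Q^+$. With (11), this proves (C1). Minimizing over actions does not increase distances in the maximum norm, which proves (C2).

If $\hat c=0$, then $Q^n(t)\to Q^{\mathcal R*}$, and (C5) follows. Otherwise, put $\theta=1/|\mathcal R|$. The average reliable cost is at least $\theta r_+(t)+(1-\theta)r_-(t)$, so $\bar\rho\ge\theta\rho_++(1-\theta)\rho_-$. Monotonicity and concavity of $Q[\cdot]$ give $Q^+-Q^{\mathcal R*}\le(1-\theta)\hat c$. If $a^*$ is optimal at $s$ and $a\ne a^*$, the separation hypothesis yields

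$$\liminf_t\big(Q^n_{s,a}(t)-Q^n_{s,a^*}(t)\big)\ge Q^-_{s,a}-Q^+_{s,a^*}\ge2\hat c-\hat c-(1-\theta)\hat c>0.$$

This proves (C5). □

*Corollary 1:* Let the assumptions of Theorem 1 hold.

1) Suppose that some $p,q\in\mathcal R$ satisfy $r_p(t)\le r_n(t)\le r_q(t)$ for all $n\in\mathcal R$ and all $t$. Then (C1)–(C5) hold with the published constants (6).

2) Suppose that the costs are deterministic functions of the state-action pair. Then
$$\hat c\le\frac{1}{1-\gamma}\max_{n,l\in\mathcal R}\|\rho_n-\rho_l\|\le\frac{1+\gamma}{1-\gamma}\,c.\tag{13}$$

*Proof:* In the first case, $Q^-=Q^{p*}\le Q^{n*}\le Q^{q*}=Q^+$, so (6) and (12) agree.

In the second case, $\rho_+=\max_n\rho_n$ and $\rho_-=\min_n\rho_n$. The Lipschitz property of $Q[\cdot]$ gives the first inequality. Subtracting the equations (1) for $n$ and $l$ gives $\|\rho_n-\rho_l\|\le(1+\gamma)\|Q^{n*}-Q^{l*}\|$, and hence the second. □

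*Remark 2:* The middle term of (13) is the error bound stated in [1, Remark 9]. That bound is therefore valid for deterministic costs and square-summable steps, which is the setting of the simulations in [1].

*Remark 3:* Assumption 4 was not used. Robustness serves to make the agents agree with one another, and (C1)–(C5) do not assert agreement.

*Remark 4:* Assumption 5 enters (11) only through the limits $X^\pm(t)\to Q^\pm$. Any other conditions ensuring these single-agent limits also give (11). If part (b) is weakened to $\mathbb E[r_+(t)\mid\mathcal F_t]\le\rho_+(i_t)$ and $\mathbb E[r_-(t)\mid\mathcal F_t]\ge\rho_-(i_t)$, then (11) still holds. One simply replaces $r_\pm(t)$ in (8)–(10) by $r_\pm(t)+\rho_\pm(i_t)-\mathbb E[r_\pm(t)\mid\mathcal F_t]$.

## V. Sharpness and Examples

Throughout this section, the graph is $K_5$, $F=1$, and actions are sampled uniformly at random. Unless stated otherwise, the parameters are any admissible ones with $\sum_k\zeta_k^2<\infty$. The next result, proved in Appendix B, identifies the limit of the algorithm when the costs are nearly unanimous.

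*Proposition 4:* Let Assumptions 1 and 2 hold, with $\mathcal B=\emptyset$ and deterministic costs. Suppose that, for each pair $i$, at least four agents have the same cost $\rho(i)$. Then $Q^n(t)\to Q[\rho]$ a.s. for every agent $n$.

In particular, take any $\rho_-\le\rho_+$. If four agents have cost $\rho_+$ and one has cost $\rho_-$, the limit is $Q^+$. Exchanging the roles gives $Q^-$. Thus neither end of (11) can be improved using only $\rho_\pm$, $\gamma$, and the transition probabilities.

*Example 1 (Failure of (C1)–(C4)):* Take states $1,\dots,5$, one action, a uniformly random next state, and deterministic costs $\rho_n(s)=\mathbf 1\{s=n\}$. Then

$$Q^{n*}_s=\mathbf 1\{s=n\}+\frac{\gamma}{5(1-\gamma)},\qquad Q^{\mathcal R*}_s=\frac1{5(1-\gamma)},$$

so $c=1$ and $m>0$. By Proposition 4, all estimates tend to $0$. Hence (C4) fails for every $\gamma$, and (C1) and (C2) fail for $\gamma>4/5$. Negating the costs refutes (C3). The example also shows that the factor multiplying $c$ in (13) must have order $1/(1-\gamma)$.

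*Example 2 (Failure of (C5)):* Take states $0,\dots,5$, two actions, and $\gamma=0.99$. At state $0$, both actions are free. Action 1 moves to a uniform state in $\{1,\dots,5\}$, and action 2 stays at $0$. From a state $s\ge1$, either action leads to $0$ with probability $0.01$, and otherwise to a uniform state in $\{1,\dots,5\}$. The deterministic costs at these states are

$$\rho_n(s,a)=10\cdot\mathbf 1\{s=n\}-1+30\cdot\mathbf 1\{a=2\}.$$

Let $h=1/(1-0.99^2)>50$. Substitution in (1) gives

$$Q^{\mathcal R*}_{0,\cdot}=(\gamma h,\,0),\qquad Q^{\mathcal R*}_{s,\cdot}=(h,\,h+30)\quad(s\ge1).$$

It also shows that $Q^{n*}-Q^{\mathcal R*}$ equals $0$ at state $0$ and $10\cdot\mathbf 1\{s=n\}-2$ at each state $s\ge1$. Thus $c=10$, all action gaps exceed $2c$, and action 2 is the optimal action at state $0$.

By Proposition 4, the estimates tend to $Q[\rho]$, where $\rho(0,a)=0$ and $\rho(s,a)=-1+30\cdot\mathbf 1\{a=2\}$ for $s\ge1$. Under $\rho$, always playing action 1 has negative cost, so the optimal value $v$ at state $0$ is negative. Then $Q[\rho]_{0,2}=\gamma v>v$. Every agent therefore eventually selects action 1 at state $0$, which is the wrong action.

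The last two examples have one state, one action, zero initial estimates, and $\psi\equiv0$, as permitted by [1, Remark 7]. Let $\xi_t$ be independent uniform signs. All mean costs vanish, so Claim 1 predicts convergence to $0$.

*Example 3 (Trimming turns noise into bias):* Agents 1 and 2 have cost $\xi_t$ and share an estimate $x_t$. Agents 3 and 4 have cost $-\xi_t$ and share an estimate $y_t$. Agent 5 is Byzantine and always sends a value above both.

Put $\sigma_t=x_t+y_t$ and $d_t=x_t-y_t$. After trimming, the consensus term lowers the higher estimate by $b|d_t|$ and raises the lower one by $2b|d_t|$. Hence

$$\sigma_{t+1}=\sigma_t-(1-\gamma)\zeta_t\sigma_t+b|d_t|,\qquad d_{t+1}=\big(1-3b-(1-\gamma)\zeta_t\big)d_t+2\zeta_t\xi_t.$$

The coefficient of $d_t$ in the second recursion lies in $[0,1]$, so $|d_t|+|d_{t+1}|\ge2\zeta_t$. Summing the first recursion gives

$$\sigma_{T+1}\ge\sum_{t\le T}\zeta_t\big(b-(1-\gamma)\sigma_t\big)-b\zeta_T.$$

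If $\limsup_t\sigma_t<b/(1-\gamma)$, the right side would tend to $+\infty$, a contradiction. So $\limsup_t\sigma_t\ge b/(1-\gamma)$ on every path. Consequently, the expected maximum $\rho_+$ in Theorem 1 cannot be replaced by $\max_n\rho_n$, and the bound in [1, Remark 9] fails for general random costs.

*Example 4 (Neither condition in Assumption 5(a) can be dropped):* Let all five agents be reliable with the same cost $\xi_t$, so that $Q^\pm=0$. Their common estimate obeys
$$x_{t+1}-x_t=\zeta_t\big(\xi_t-(1-\gamma)x_t\big).$$

First take $\zeta_t=\lambda/\log_2(t+2)$, which [1] allows. For $j\ge1$, the interval $[2^j,2^{j+1})$ contains $\lfloor2^j/j\rfloor$ disjoint windows of length $j$. Each consists entirely of plus signs with probability $2^{-j}$. By the second Borel–Cantelli lemma, infinitely many such windows occur a.s. If $x_t\to0$, the increments of $x_t$ across these windows would tend to $\lambda$, which is impossible.

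Next take the square-summable steps $\zeta_t=\lambda(t+1)^{-2/3}$. Replace the signs by independent symmetric variables with $\mathbb P(|\xi_t|>u)=u^{-3/2}$ for $u\ge1$. These are integrable with mean zero, but $\mathbb P(\zeta_t|\xi_t|>\lambda)=1/(t+1)$. Thus $\zeta_t|\xi_t|>\lambda$ infinitely often a.s., and again $x_t\not\to0$.

## VI. Conclusion

The main theorem of [1] fails with its published constants. Under standard noise conditions, all its conclusions hold once the constants are computed from the largest and smallest reliable costs. The proof rests on the observation that trimming makes the extreme reliable estimates satisfy the single-agent Q-learning recursion as inequalities, up to a vanishing error caused by event triggering.

## Appendix A: Proof of Proposition 3

Write $Q=Q[\rho]$ and $w(t)=r(t)+\gamma\mu_t(Q)-Q_{i_t}$. By (1), $\mathbb E[w(t)\mid\mathcal F_t]=0$. Also, $\mathbb E[w(t)^2\mid\mathcal F_t]\le C$ for some constant $C$.

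Since $\alpha_i(t)$ is $\mathcal F_t$-measurable, the partial sums of $\sum_t\alpha_i(t)w(t)$ form a martingale with second moments at most $C\sum_k\zeta_k^2$. A martingale bounded in $L^2$ converges a.s., so

$$W_i(t):=\sum_{\tau\ge t}\alpha_i(\tau)w(\tau)\to0\quad\text{a.s.}$$

Put $E(t)=X(t)-Q+W(t)$. Then (8) becomes

$$E_i(t+1)=(1-\alpha_i(t))E_i(t)+\alpha_i(t)\Big(\gamma\big(\mu_t(X(t))-\mu_t(Q)\big)+W_i(t)\Big).$$

By (2), $|\mu_t(X(t))-\mu_t(Q)|\le\|E(t)\|+\|W(t)\|$. Hence $D_i(t)=|E_i(t)|$ satisfies (7) with $\varepsilon(t)=2\|W(t)\|$. Lemma 2 gives $E(t)\to0$, and so $X(t)\to Q$. □

## Appendix B: Proof of Proposition 4

By Theorem 1, the estimates are a.s. bounded. At $t=T_i(k)$, (4) and (5) therefore express $Q^n_i(t+1)$, up to an error that vanishes as $k\to\infty$, as a convex combination of the five values $Q^l_i(t)$. The weight is $1-b|J|$ on $n$ and $b$ on each member of $J$.

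At least three of these weights are at least $\lambda$. Any two agents thus place weight at least $\lambda$ on a common agent, and

$$U_i(t+1)-L_i(t+1)\le(1-\lambda)\big(U_i(t)-L_i(t)\big)+o(1).$$

It follows that $\Delta(t):=\|U(t)-L(t)\|\to0$.

For each $i$, fix a set $H_i$ of four agents with cost $\rho(i)$. Let $U'_i(t)$ and $L'_i(t)$ be the maximum and minimum of $Q^n_i(t)$ over $n\in H_i$. Only one agent lies outside $H_i$, so Lemma 1 applies at the pair $i$ with $H_i$ in place of $\mathcal R$. Moreover, every agent $n$ satisfies

$$\mu_t(L'(t))-\Delta(t)\le\mu_t(Q^n(t))\le\mu_t(U'(t))+\Delta(t).$$

Hence (9) and (10) hold for $U'$ and $L'$, with $\rho(i_t)$ in place of $r_\pm(t)$ and $\eta+\Delta$ in place of $\eta$.

Let $X$ be the iteration (8) for the cost $\rho(i_t)$. Lemma 2 applies to $U'-X$ and $X-L'$, and Proposition 3 gives $X(t)\to Q[\rho]$. Therefore $U'(t)$ and $L'(t)$ tend to $Q[\rho]$. Since $\Delta(t)\to0$, so does every $Q^n(t)$. □

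## References

[1] Y. Xie, S. Mou, and S. Sundaram, "Communication-efficient and resilient distributed Q-learning," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 35, no. 3, 2024, doi: 10.1109/TNNLS.2023.3292036.

[2] S. Kar, J. M. F. Moura, and H. V. Poor, "QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Process.*, vol. 61, no. 7, pp. 1848–1862, 2013.

[3] Y. Xie, S. Mou, and S. Sundaram, "Towards resilience for multi-agent QD-learning," in *Proc. 60th IEEE Conf. Decis. Control*, 2021, pp. 1250–1255. Numbering follows *arXiv:2104.03153*.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[5] Z. Wu, H. Shen, T. Chen, and Q. Ling, "Byzantine-resilient decentralized policy evaluation with linear function approximation," *IEEE Trans. Signal Process.*, vol. 69, pp. 3839–3853, 2021.

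[6] Hairi *et al.*, "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," 2024, *arXiv:2409.12882*.

[7] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," 2026, *arXiv:2604.02791*.

[8] N. Vaidya, "Matrix representation of iterative approximate Byzantine consensus in directed graphs," 2012, *arXiv:1203.1888*.

[9] H.-D. Lim and D. Lee, "A finite time analysis of distributed Q-learning," 2024, *arXiv:2405.14078*.

[10] D. Lee, J. Hu, and N. He, "A discrete-time switching system analysis of Q-learning," 2021, *arXiv:2102.08583*.

[11] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Mach. Learn.*, vol. 16, pp. 185–202, 1994.

[12] C. J. C. H. Watkins and P. Dayan, "Q-learning," *Mach. Learn.*, vol. 8, pp. 279–292, 1992.

[13] C. Szepesvári and M. L. Littman, "A unified analysis of value-function-based reinforcement-learning algorithms," *Neural Comput.*, vol. 11, no. 8, pp. 2017–2060, 1999.

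[14] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," 2019, *arXiv:1905.06265*.

[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York, NY, USA: Springer, 2003.

[16] R. Givan, S. Leach, and T. Dean, "Bounded parameter Markov decision processes," Brown Univ., Tech. Rep. CS-97-05, 1997.
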